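# The Deep Motifs of Random Reservoirs Are All-Pass Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear reservoir with $N$ units compares input time series by projecting them onto $N$ orthonormal filters, the motifs of its temporal kernel. For i.i.d. coupling, Tiňo found that the leading motifs are pure delays with geometrically decreasing weights. We ask what the remaining motifs are, and prove the following. **(1)** For Gaussian coupling, uniformly in $k$, the $k$-th motif is asymptotically a delay by $k$ steps combined with an all-pass filter. The phase of this filter is an explicit Gaussian process in the frequency and the depth $k/N$. **(2)** In this case the pure delay description holds for the motifs exactly when $k=o(N)$, and for the weights exactly when $k=o(\sqrt N)$. **(3)** For every symmetric entry distribution with finite moments, the $k$-th motif is concentrated within $N^\epsilon$ of lag $k$, and all but $o(N)$ motifs are asymptotically one-step delays of their predecessors. The first two results follow from a deterministic formula for the motifs of slowly varying systems.

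## 1 Introduction

Reservoir computing processes a time series with a fixed dynamical system and trains only a readout from its state [13]. Tiňo [20] proposed studying a linear reservoir through the kernel it induces on input histories. This kernel is a quadratic form. Its eigenvectors, called *motifs*, are the temporal patterns to which the reservoir responds, and the square roots of its eigenvalues are the *motif weights*.

For a large reservoir with i.i.d. coupling and spectral radius $\rho$, Tiňo approximated the matrix of this form, entry by entry, by a diagonal matrix. He concluded that the motifs are Markovian: the $k$-th motif reads the single input at lag $k$ and has weight $\rho^k$. His simulations of the leading motifs agree with this.

Motifs have since been used as features with trainable weights [21], and those of the cycle reservoir at unit spectral radius were identified as Fourier modes [10]. For random reservoirs, later work treats the rank of the controllability matrix [24] and large-width limits of the kernel [17]. Ballarin, Grigoryeva and Ortega [5] observed that successive columns of the controllability matrix become nearly dependent at a superexponential rate, and proposed a random matrix approximation for this rate. In fixed dimension, Trélat and Zuazua [22] obtained small-time spectral expansions of controllability Gramians in Krylov coordinates. To our knowledge, the shape of a motif of an i.i.d. reservoir has not been determined at any depth proportional to $N$.

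An entrywise approximation cannot decide this question. The leading entries of the kernel matrix fluctuate at order $N^{-1/2}$, while its $k$-th eigenvalue is exponentially small in $k$.

In this paper we determine all $N$ motifs of a Gaussian reservoir. Each motif is almost a delayed copy of the preceding one, but the small discrepancies accumulate. At depth proportional to $N$ they distort the phase response by an amount of order one, while the amplitude response stays flat. We compute the joint law of these distortions. We also prove that the relation between consecutive motifs persists for non-Gaussian couplings, including the random sign matrices used in [20].

Section 2 fixes notation and explains the main idea. Section 3 proves the deterministic motif formula. Sections 4 and 5 treat Gaussian and general i.i.d. couplings. Section 6 works out examples, and Section 7 discusses the scope of the results.

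## 2 Preliminary concepts and intuition

Consider the system
$$\mathbf x(t)=W\mathbf x(t-1)+w\,u(t),$$
where $W\in\mathbb R^{N\times N}$ has spectral radius below one and $\|w\|=1$. We number lags, coordinates and motifs from zero, and use an infinite past horizon. The feature map and the metric tensor of the temporal kernel are
$$\Phi=[\,w,\ Ww,\ W^2w,\ \dots],\qquad Q=\Phi^\top\Phi .$$
Suppose that $\Phi$ has rank $N$. The motifs $m_k\in\ell^2(\mathbb N_0)$ and weights $\omega_0\ge\dots\ge\omega_{N-1}>0$ are then given by the singular value decomposition
$$\Phi m_k=\omega_ks_k,\qquad \Phi^\top s_k=\omega_km_k .$$
Let $S$ be the one-step delay, $Se_t=e_{t+1}$. Then $W\Phi=\Phi S$.

We write $\hat m(z)=\sum_t m(t)z^t$, and $a[n]$ for the coefficient of $z^n$ in a Laurent series $a$. The $L^2$ norm on the unit circle is taken with respect to $d\theta/2\pi$. A filter is *all-pass* if its transfer function has modulus one on the circle. "With high probability" means with probability tending to one, and $O_P(\varepsilon)$ denotes $\varepsilon$ times a tight sequence.

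Put
$$\mathcal K_k=\operatorname{span}\{w,\dots,W^{k-1}w\},\qquad d_k=\operatorname{dist}(W^kw,\mathcal K_k).$$
Orthonormalizing $w,Ww,\dots$ gives the *Krylov basis*. Changing to this basis does not alter $Q$. In it, $w=e_0$ and $W$ becomes an upper Hessenberg matrix $H$ with subdiagonal entries
$$h_k=H_{k,k-1}=d_k/d_{k-1}\quad(1\le k<N).$$
We set $h_N=0$.

Let $q_k(z)$ be the determinant of the block of $I-zH$ with indices $k,\dots,N-1$, and let $q_N=1$. By Cramer's rule for $(I-zH)^{-1}e_0$, row $k$ of $\Phi$ in the Krylov basis has generating function
$$d_k\,z^kf_k(z),\qquad f_k=q_{k+1}/q_0. \tag{1}$$

To see why all-pass filters should appear, pretend that $d_k=r^k$ and $f_k=f$ for all $k\in\mathbb Z$. Then $\Phi$ is a convolution multiplied by the diagonal matrix $(r^k)$. Moving a convolution across this diagonal matrix rescales its variable by $r$. A singular value decomposition therefore corresponds to a factorization
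$$f(z)=\psi(rz)\,v(z),\qquad \psi,v\ \text{all-pass}.$$
After taking logarithms, this is a linear equation. We now make the argument rigorous for slowly varying $r$ and $f$.

## 3 Motifs of slowly varying systems

**Theorem 3.1.** *Let $0<\kappa<1<R$ and $M>0$. There are $C,\delta_0>0$, depending only on $\kappa,R,M$, such that the following holds for every $N$ and $\delta\le\delta_0$. Assume that*

1. *$0<h_k\le\kappa$ and $|h_{k+1}-h_k|\le\delta$ for $1\le k<N$;*
2. *$f_k=e^{g_k}$ for $0\le k<N$, where $g_k(0)=0$ and $g_k$ is analytic on $|z|\le R$ and satisfies $|g_k|\le M$ and $|g_k-g_{k-1}|\le\delta$ there, with $g_{-1}=0$.*

*Define*
$$v_k(z)=\exp\sum_{j\ge1}\frac{g_k[j]}{1-h_{k+1}^{2j}}\,(z^j-z^{-j}). \tag{2}$$
*Then, for a suitable choice of signs of the motifs and all $0\le k<N$,*
$$\|\hat m_k-z^kv_k\|_{L^2}\le C\delta,\qquad |\omega_k/d_k-1|\le C\delta .$$

The proof uses Toeplitz matrices with varying coefficients, which go back to [14], and multiplicative perturbation in the spirit of [9].

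**Proof.** Matrix errors are measured in operator norm. We bound this norm by the sum, over all diagonals, of the largest absolute entry on the diagonal.

*Step 1: slowly varying convolutions.* Put $R_1=\sqrt R$. Call a family $a=(a_k)_{k\in\mathbb Z}$ of Laurent series with real coefficients *slow* if $a_k=O(1)$ and $a_{k+1}-a_k=O(\delta)$ uniformly on $R_1^{-1}\le|z|\le R_1$. Cauchy's estimates give
$$a_k[n]=O(R_1^{-|n|}),\qquad a_k[n]-a_l[n]=O(\delta|k-l|R_1^{-|n|}). \tag{3}$$
Define $T(a)$ on $\ell^2(\mathbb Z)$ by $T(a)_{k,k+n}=a_k[n]$. The $(k,k+n)$ entry of $T(a)T(b)$ is $\sum_j a_k[j]\,b_{k+j}[n-j]$, and that of $T(a)^\top$ is $a_{k+n}[-n]$. Hence, for slow families,
$$\|T(a)\|=O(1),\quad T(a)T(b)=T(ab)+O(\delta),\quad T(a)^\top=T(a^*)+O(\delta), \tag{4}$$
where $a_k^*(z)=a_k(1/z)$.

*Step 2: factorization of the symbols.* Put $r_k=h_{k+1}$ for $0\le k<N$. Extend $(g_k,r_k)$ by $(0,r_0)$ for $k<0$ and by $(g_{N-1},0)$ for $k\ge N$. This defines $f_k$ and $v_k$ for all integers $k$. Set
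$$\psi_k=\exp\sum_{j\ge1}\frac{g_k[j]\,r_k^j}{1-r_k^{2j}}(z^{-j}-z^j),\qquad
y_k=\frac{f_k}{v_k}=\exp\sum_{j\ge1}\frac{g_k[j]}{1-r_k^{2j}}(z^{-j}-r_k^{2j}z^j).$$
We have $|g_k[j]|\le MR^{-j}$ and $|g_{k+1}[j]-g_k[j]|\le\delta R^{-j}$. The factors depending on $r_k$ are bounded and Lipschitz on $[0,\kappa]$, uniformly in $j$. Thus $f,v,\psi,y,1/y$ are slow. Also $vv^*=\psi\psi^*=1$.

If $r_k>0$, then $\psi_k$ is analytic for $r_k/R<|z|<R/r_k$, and $y_k(z)=\psi_k(r_kz)$. Therefore
$$y_k[n]=r_k^n\,\psi_k[n],\qquad \psi_k[-n]=r_k^n\,y_k[-n]\qquad(n\ge0). \tag{5}$$
These identities also hold if $r_k=0$, since then $\psi_k=1$ and $y_k=1+O(1/z)$.

*Step 3: restriction to $N$ rows.* Let $P$ be the restriction from $\ell^2(\mathbb Z)$ to the coordinates $0,\dots,N-1$, and let $a$ be $\psi$ or $y$. If $0\le k<N$ and $l=k+n$ lies outside this range, then $a_l[n]=0$. Indeed, $a_l=1$ for $l<0$, and $a_l$ has no positive powers for $l\ge N$. By (3),
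$$PT(a)=PT(a)P^\top P+O(\delta).$$
Put $U_0=PT(\psi)P^\top$, $Y_0=PT(y)P^\top$ and $V_0=PT(v)$. By (4), each of
$$U_0U_0^\top,\qquad V_0V_0^\top,\qquad Y_0\,PT(1/y)P^\top$$
equals $I+O(\delta)$, and $PT(f)=Y_0V_0+O(\delta)$.

Let $D=\operatorname{diag}(d_k)$. Define $U$ and $Y$ by requiring that $UD=DY$, that $U$ agree with $U_0$ on and above the diagonal, and that $Y$ agree with $Y_0$ below it. The remaining entries are
$$Y_{k,k+n}=\psi_k[n]\,h_{k+1}\cdots h_{k+n},\qquad U_{k,k-n}=y_k[-n]\,h_k\cdots h_{k-n+1}.$$
Both products of subdiagonal entries equal $r_k^n+O(n^2\delta)$. By (3) and (5), $U=U_0+O(\delta)$ and $Y=Y_0+O(\delta)$. In particular, $\|Y^{-1}\|=O(1)$.

Extend $\Phi$ by zero columns at negative lags. Equation (1) gives the exact factorization
$$\Phi=D\,PT(f)=UDV,\qquad V=Y^{-1}PT(f)=V_0+O(\delta). \tag{6}$$

*Step 4: singular vectors.* The $N$ singular values of $U$, and those of $V$, are $1+O(\delta)$. Since $d_k$ is decreasing, (6) gives $\omega_k=d_k(1+O(\delta))$.

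Fix $k$ and put
$$\alpha=Vm_k,\qquad \beta=U^{-1}s_k,\qquad \beta'=U^\top s_k,\qquad \alpha'=D\beta'/\omega_k .$$
Then
$$D\alpha=\omega_k\beta,\qquad D\beta'=\omega_k\alpha',\qquad m_k=V^\top\alpha',\qquad \alpha=VV^\top\alpha'. \tag{7}$$
Consequently $\alpha'=\alpha+O(\delta)$, and also $\beta'=\beta+O(\delta)$.

Let $\kappa'=(1+\kappa)/2$. For small $\delta$ we have $\omega_k/d_l\le\kappa'$ when $l<k$, and $d_l/\omega_k\le\kappa'$ when $l>k$. Denoting restriction to these two ranges by subscripts, (7) yields
$$\|\alpha_<\|\le\kappa'\|\beta_<\|,\quad \|\beta'_<\|\le\kappa'\|\alpha'_<\|,\quad
\|\alpha'_>\|\le\kappa'\|\beta'_>\|,\quad \|\beta_>\|\le\kappa'\|\alpha_>\|.$$
Each of $\|\alpha'_<\|$ and $\|\alpha'_>\|$ is therefore at most $\kappa'^2$ times itself plus $O(\delta)$. Hence $\alpha'=\pm e_k+O(\delta)$ and $m_k=\pm V_0^\top e_k+O(\delta)$. The generating function of $V_0^\top e_k$ is $z^kv_k$. $\square$

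The error in Theorem 3.1 does not depend on how small the weights are. If $\delta\ge1/N$, the theorem also holds for every finite past horizon $\tau\ge2N$, because deleting the columns beyond $\tau$ changes $V$ in (6) by only $O(R_1^{-N})$.

## 4 Gaussian dynamic coupling $W$

Fix $0<\rho<1$. Let the entries of $W$ be independent $\mathcal N(0,\rho^2/N)$ variables, and let $w$ be any unit vector independent of $W$. In the notation of [20], the largest singular value is asymptotically $\nu=2\rho$. We do not require $\nu<1$.

Put
$$r(x)=\rho\sqrt{1-x},\qquad 0\le x\le1 .$$
For independent standard Brownian motions $B_1,B_2,\dots$, define
$$A_j(x)=\rho\int_0^x r^{\,j-1}\,dB_j+\mathbf 1_{\{j\text{ even}\}}\frac{\rho^j-r(x)^j}{j},\qquad
\phi_x(\theta)=2\sum_{j\ge1}\frac{A_j(x)}{1-r(x)^{2j}}\sin j\theta . \tag{8}$$
The $A_j$ are independent Gaussian processes with independent increments, and
$$\operatorname{Var}A_j(x)=\frac{\rho^{2j}-r(x)^{2j}}{j}.$$

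**Theorem 4.1.** *Let $\varepsilon_N=N^{-1/2}(\log N)^{3/2}$. For each $N$, the reservoir and the Brownian motions can be constructed on one probability space so that, with suitable signs of the motifs,*
$$\max_{0\le k<N}\big\|\hat m_k(e^{i\theta})-e^{ik\theta+i\phi_{k/N}(\theta)}\big\|_{L^2}=O_P(\varepsilon_N). \tag{9}$$
*Moreover, uniformly in $k$,*
$$\omega_k=(1+O_P(\varepsilon_N))\prod_{l=1}^k\frac{\rho\,\chi_{N-l}}{\sqrt N}, \tag{10}$$
*where $\chi_n$ is a chi variable with $n$ degrees of freedom, and these variables are independent of each other and of the $B_j$.*

**Proof.** We use the classical Hessenberg model [19, 23]. Given the images of the earlier Krylov basis vectors, the image under $W$ of the next one is a fresh Gaussian vector. The nonzero entries of $H$ are therefore independent, those on and above the diagonal are $\mathcal N(0,\rho^2/N)$, and $h_k=\rho\chi_{N-k}/\sqrt N$. We realize the Gaussian entries as
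$$H_{k,k+j-1}=\xi_{kj}:=\rho\big(B_j(\tfrac{k+1}N)-B_j(\tfrac kN)\big),\qquad 1\le j\le N-k .$$

Fix $\rho<\kappa<1$ and $1<R<R'<1/\kappa$, and let $\delta=5\sqrt{\log N/N}$. Let $\mathcal E_k$ be the event that the entries in every row $l\ge k$ satisfy $|\xi_{lj}|\le\delta$ and $|h_l-r(l/N)|\le\delta$. By Gaussian concentration, $\mathcal E_0$ holds with high probability. Since $|r(x)-r(x')|\le|x-x'|^{1/2}$, it implies assumption 1 of Theorem 3.1, with $3\delta$ in place of $\delta$, for large $N$.

Expanding the determinant $q_k$ along its first row gives
$$q_k=(1-Z_k)\,q_{k+1},\qquad Z_k(z)=\sum_{j=1}^{N-k}\xi_{kj}z^jc_{kj}(z),\qquad c_{kj}=\prod_{l=k+1}^{k+j-1}\frac{h_l}{1-Z_l}.$$
On $\mathcal E_k$ we have $|Z_k|\le C_0\delta$ for $|z|\le R'$, where $C_0=R'/(1-\kappa R')$. This follows by downward induction, because each factor of $c_{kj}$ has modulus at most $(\rho+\delta)/(1-C_0\delta)\le\kappa$. Each factor also equals $r(k/N)+O(j\delta)$. Thus, on $\mathcal E_{k+1}$,
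$$|c_{kj}-r(k/N)^{j-1}|\le Cj^2\kappa^j\delta\qquad(|z|\le R'). \tag{11}$$

Put $\tilde Z_k=\sum_{j\le N-k}\xi_{kj}\,r(k/N)^{j-1}z^j$. On $\mathcal E_0$ we have $Z_k-\tilde Z_k=O(\delta^2)$, and $f_k=e^{g_k}$ with
$$g_k=-\sum_{l\le k}\log(1-Z_l)=\sum_{l\le k}(Z_l-\tilde Z_l)+\sum_{l\le k}\tilde Z_l+\frac12\sum_{l\le k}\tilde Z_l^2+O(N\delta^3). \tag{12}$$
In particular, $g_k-g_{k-1}=O(\delta)$.

We estimate the three sums in the Hilbert norm $\|g\|_*^2=\sum_j|g[j]|^2R'^{\,2j}$. This norm is at most the supremum on $|z|\le R'$, and it controls the supremum on $|z|\le R$. Doob's inequality makes each of the following bounds uniform in $k$.

For the first sum, reveal the rows of $H$ from the bottom. The variables $\mathbf 1_{\mathcal E_{l+1}}(Z_l-\tilde Z_l)$ are then martingale differences. By (11), their squared norms have expectation $O(\delta^2/N)$. So the first sum is $O_P(\delta)$.

For the second sum, the difference
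$$\sum_{l<k}\tilde Z_l-\sum_{j\ge1}z^j\rho\int_0^{k/N}r^{\,j-1}dB_j$$
is a martingale in $k$. Its $j$-th coefficient has variance $O(j\rho^{2j}/N)$, because $r$ is monotone and the restriction $j\le N-l$ removes fewer than $j$ terms. The difference is therefore $O_P(N^{-1/2})$. The remaining term $\tilde Z_k$ is $O(\delta)$.

In the third sum the terms are independent, with $\mathbb E\|\tilde Z_l^2\|_*^2=O(N^{-2})$. This sum is therefore within $O_P(N^{-1/2})$ of its mean. The mean is a Riemann sum:
$$\frac12\sum_{l\le k}\mathbb E\tilde Z_l^2=\sum_{j\ge1}\frac{\rho^2z^{2j}}2\int_0^{k/N}r^{2j-2}+O(N^{-1})=\sum_{j\ge1}\frac{\rho^{2j}-r(k/N)^{2j}}{2j}z^{2j}+O(N^{-1}).$$

Since $N\delta^3=O(\varepsilon_N)$, we obtain
$$\max_k\Big\|g_k-\sum_jA_j(k/N)z^j\Big\|_*=O_P(\varepsilon_N).$$
Doob's inequality and $\rho R'<1$ also show that $\sup_x\|\sum_jA_j(x)z^j\|_*$ is almost surely finite. Taking $M$ large, we can therefore apply Theorem 3.1, with a constant multiple of $\delta$, on an event of probability arbitrarily close to one. This proves (10).

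Finally, replace $g_k[j]$ by $A_j(k/N)$ and $h_{k+1}$ by $r(k/N)$ in (2). On the unit circle this changes the purely imaginary exponent by $O_P(\varepsilon_N)$, which proves (9). $\square$

Reservoirs are often rescaled to an exact spectral radius or largest singular value. This multiplies $W$ by a random factor $c\to1$, which replaces $h_k$ by $ch_k$ and $g_k(z)$ by $g_k(cz)$. The proof then gives (9) with an additional error $O_P(|c-1|)$, and (10) with an additional factor $c^k$.

We can now say exactly how far the Markovian description extends.

**Corollary 4.2.** *Let $k=k(N)<N$, with all limits taken in probability.*

1. *$\min_\pm\|m_k\pm e_k\|\to0$ if and only if $k/N\to0$.*
2. *If $k/\sqrt N\to a\in[0,\infty]$, then $\omega_k/\rho^k\to e^{-a^2/4}$.*

**Proof.** Pass to a subsequence with $k/N\to x$. The process $\phi_x$ is continuous and $\phi_0=0$. If $x>0$, then $A_1(x)\ne0$ almost surely, so $e^{i\phi_x}$ is not constant. The first claim follows from (9).

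For $k=O(\sqrt N)$, the sum $\sum_{l\le k}\log(\chi_{N-l}/\sqrt N)$ has mean $-k^2/(4N)+o(1)$ and variance $o(1)$. For all $k$,
$$\mathbb E\prod_{l\le k}\frac{\chi_{N-l}^2}{N}\le e^{-k^2/(2N)}.$$
The second claim follows from (10). $\square$

## 5 Dynamic coupling $W$ with general i.i.d. entries

Now let $W=\rho X$, where the entries of $\sqrt N X$ are i.i.d. copies of a symmetric real variable with variance one and all moments finite. Let $w$ be independent of $W$. We assume that it is either uniform on the sphere or has entries $\pm N^{-1/2}$ with an arbitrary sign pattern.

The independent Hessenberg model is no longer available. We use the following known facts instead. Here $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $X$, and $\mu$ is the uniform law on the unit disc.

- **(F1)** The function $\det(I-zX)$ converges in law, locally uniformly on $|z|<1$, to an almost surely zero-free analytic function [6].
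- **(F2)** Let $f$ be smooth, supported in a fixed disc and possibly dependent on $N$, with $1\le\|\nabla^2f\|_{L^1}\le C$ and $\|\nabla^2f\|_\infty\le N^C$, where $\nabla^2$ is the Laplacian. For each $\epsilon>0$, uniformly in $f$, we have $|\sum_if(\lambda_i)-N\int f\,d\mu|\le N^\epsilon$ with probability $1-O(N^{-10})$ [3, Theorem 2.3 and Remark 2.5].
- **(F3)** With high probability, $|\lambda_i-\lambda_j|\ge N^{-10}$ for all $i\ne j$, and $|y^\top w|\ge N^{-10}$ for every unit eigenvector $y$ of $X^\top$ [16, Theorems 1.6 and 1.9]. For uniform $w$, the second bound is a direct union bound.
- **(F4)** For each fixed $n$, with high probability, $\|X^n\|\le n+2$ [4] and $X$ is invertible [18].
- **(F5)** Normalized traces of words in $X$ and $X^\top$ converge in probability to constants independent of the entry law (the standard moment method, see [1]). The spectral distribution of $X^n(X^n)^\top$ converges to the atomless Fuss–Catalan law $\pi_n$ [2]. As $n\to\infty$, the image of $\pi_n$ under $t\mapsto t^{1/n}$ tends to the uniform law on $[0,1]$ [11].

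### 5.1 Location of the motifs

Define
$$\bar d_k=\prod_{l=1}^kr(l/N),\qquad \bar D=\operatorname{diag}(\bar d_k).$$
Write $\operatorname{adj}(I-zW)\,w=\sum_{k<N}b_kz^k$, and let $G$ be the matrix with columns $b_k/\bar d_k$. Since $(I-zW)^{-1}=\operatorname{adj}(I-zW)/q_0(z)$, we have
$$\Phi=G\bar DV, \tag{13}$$
where $V$ now denotes the matrix whose $k$-th row has generating function $z^k/q_0(z)$.

**Lemma 5.1.** *For every $\epsilon>0$, with high probability, $\|G\|\le e^{N^\epsilon}$ and $\|G^{-1}\|\le e^{N^\epsilon}$.*

**Proof.** By homogeneity, $G$ does not depend on $\rho$, so we compute with $W=X$ and $\rho=1$.

The coefficient of $z^k$ in $\operatorname{adj}(I-zX)_{ij}$ is a signed sum of minors of $X$. They have rows $J\setminus\{j\}$ and columns $J\setminus\{i\}$, where $|J|=k+1$ and $i,j\in J$. For fixed $i$, distinct pairs $(J,j)$ give minors that are orthogonal in $L^2$, each with second moment $k!/N^k$. Hence
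$$\mathbb E\|b_k\|^2=(k+1)\binom{N-1}k\frac{k!}{N^k}=(k+1)\bar d_k^{\,2}.$$
Thus $\mathbb E\|G\|_F^2\le N^2$, which proves the first bound.

For the inverse, put $\Pi_i=\prod_{j\ne i}(\lambda_i-\lambda_j)$ and let $y_i$ be a unit eigenvector of $X^\top$ for $\lambda_i$. Then
$$y_i^\top\operatorname{adj}(I-zX)\,w=(y_i^\top w)\prod_{j\ne i}(1-\lambda_jz).$$
Lagrange interpolation gives $\sum_i\lambda_i^{N-1-k}\,\Pi_i^{-1}\prod_{j\ne i}(1-\lambda_jz)=z^k$. On the event in (F3), $G$ is therefore invertible, and row $k$ of its inverse is
$$\bar d_k\sum_i\frac{\lambda_i^{N-1-k}}{\Pi_i}\,\frac{y_i^\top}{y_i^\top w}. \tag{14}$$

Let $\mathcal U(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. This equals $(|z|^2-1)/2$ inside the unit disc and $\log|z|$ outside. With high probability, for $a=1,2$ and all $|z|\le3$,
$$L_a(z):=\frac12\sum_j\log\big(|z-\lambda_j|^2+a/N\big)=N\mathcal U(z)+O(N^{\epsilon/2}).$$
To see this, apply (F2) to the summand multiplied by a fixed cutoff equal to one on $|\zeta|\le4$, with $z$ in a grid of mesh $N^{-2}$. The regularization changes the integral by $O(\log N/N)$, and $L_a$ is $N^{3/2}$-Lipschitz.

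For $t\ge N^{-19}$ we have $\log(1+1/t)\le C\log N\cdot\log\frac{t+2}{t+1}$. Taking $t=N|\lambda_i-\lambda_j|^2$ and using (F3), we get
$$\log|\Pi_i|\ge L_1(\lambda_i)-C\log N\,\big(L_2(\lambda_i)-L_1(\lambda_i)\big)\ge N\mathcal U(\lambda_i)-CN^{\epsilon/2}\log N .$$

Finally, put $n=N-1-k$, so that $\bar d_k^{\,2}=(N-1)!/(n!\,N^k)$. Since $|z|^{2n}e^{-N|z|^2}\le n!/N^n$,
$$\bar d_k^{\,2}\,|z|^{2n}e^{-2N\mathcal U(z)}\le N!\,e^N/N^N\le e\sqrt N$$
for $|z|\le1$. The left side decreases in $|z|$ outside the disc, so the bound holds everywhere. Substituting these estimates and (F3) into (14) completes the proof. $\square$

Let $P_k$ be the orthogonal projection onto $\mathcal K_k$, and $\tilde P_k$ the one onto $\operatorname{span}\{s_0,\dots,s_{k-1}\}$.

**Theorem 5.2.** *For every $\epsilon>0$, with high probability, there are $N$ motifs, and for all $k$,*
$$\sum_{|t-k|>N^\epsilon}m_k(t)^2\le e^{-N^{\epsilon/2}}, \tag{15}$$
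$$|\log(\omega_k/\bar d_k)|\le N^\epsilon,\qquad |\log(d_k/\bar d_k)|\le N^\epsilon,\qquad \|P_k-\tilde P_k\|_F^2\le N^\epsilon . \tag{16}$$

**Proof.** Fix $1<R<1/\rho$. By (F1), we can choose $M$ so that $M^{-1}\le|q_0|\le M$ on $|z|\le R$ with probability as close to one as we wish. The conclusions do not involve $M$, so it suffices to prove them on this event. The singular values of $V$ then lie in $[M^{-1},M]$. By Lemma 5.1 we may also assume $\|G^{\pm1}\|\le\Theta:=e^{N^{\epsilon/2}}$.

The bound on $\omega_k$ follows from (13). Since $b_k-W^kw\in\mathcal K_k$, the first $k$ columns of $G$ span $\mathcal K_k$, and $d_k/\bar d_k$ is the distance of the next column from this span. It therefore lies in $[\Theta^{-1},\Theta]$. Also $\|(I-P_k)\Phi\|\le M\Theta\bar d_k$, so
$$\|(I-P_k)s_l\|\le C\Theta^2\rho^{k-l}\qquad(l<k).$$
It follows that $\|P_k-\tilde P_k\|_F^2=2\sum_{l<k}\|(I-P_k)s_l\|^2=O(\log\Theta)$. This proves (16).

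For (15), define $\alpha$ and $\alpha'$ as in (7), with $G,\bar D$ in place of $U,D$. Both have norm at most $M$, and
$$|\alpha_l|\le C\Theta^2\rho^{k-l}\quad(l\le k),\qquad |\alpha'_l|\le C\Theta^2\rho^{l-k}\quad(l\ge k).$$
We transfer the first bound to $\alpha'$ by the Combes–Thomas argument [7]. We have $\alpha=\Gamma\alpha'$, where $\Gamma=VV^\top\succeq M^{-2}I$ and $|\Gamma_{ij}|\le CR^{-|i-j|}$. Let $E$ be diagonal with entries $E_{ll}=e^{c(k-l)}$. For a small fixed $c>0$,
$$\|E\Gamma E^{-1}-\Gamma\|\le M^{-2}/2,\qquad\text{so}\qquad \|E\alpha'\|\le2M^2\|E\alpha\|\le C\Theta^2 .$$
Thus $|\alpha'_l|\le C\Theta^2e^{-c|l-k|}$ for all $l$. Since $m_k=V^\top\alpha'$ and $|V_{lt}|\le MR^{-|t-l|}$, we conclude that $|m_k(t)|\le C\Theta^2e^{-c|t-k|}$. This gives (15) for large $N$. $\square$

The estimate for $d_k$ is a coarse form of the decay observed in [5]. We need it as a tool for studying the shapes of the motifs.

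### 5.2 Consecutive motifs are delays of each other

Theorem 5.2 says nothing about scales below $N^\epsilon$. To reach single lags we need one sharp constant. For $0<x<x'<1$, write
$$\Delta=x'-x,\qquad \mathcal I=\{k:\lfloor xN\rfloor\le k<\lfloor x'N\rfloor\}.$$
From here on, $o(N)$ terms are understood in probability.

**Lemma 5.3.** $\displaystyle\sum_{l,k\in\mathcal I}\langle s_l,Ws_k\rangle^2=N\Delta\,r(x)^2+o(N).$

The idea is that Krylov spaces approximate the invariant subspaces of the circular operator [8]. Haagerup and Schultz [12] describe such subspaces through high powers of the operator. We give a direct argument for matrices.

**Proof.** Fix $n$, and let $k=\lfloor xN\rfloor$ and $\mathcal J=W^n\mathcal K_k$. The spaces $\mathcal J$ and $\mathcal K_k$ share a subspace of dimension $k-n$, so $\|P_{\mathcal J}-P_k\|_F^2\le2n$.

Let $\mathcal V$ be the factor by which $W^n$ multiplies volumes in $\mathcal K_k$. The block of $H^n$ with columns $0,\dots,k-1$ and rows $n,\dots,n+k-1$ is triangular, with diagonal entries $d_{l+n}/d_l$. By the Cauchy–Binet formula and (16),
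$$\log\mathcal V\ge\sum_{i<n}\log\frac{d_{k+i}}{d_i}=nN\int_0^x\log r+o(N).$$
Put $\Sigma_n=W^n(W^n)^\top$. The compression of $\Sigma_n^{-1}$ to $\mathcal J$ has determinant $\mathcal V^{-2}$. Jensen's inequality, applied in an eigenbasis of this compression, gives $\operatorname{tr}(P_{\mathcal J}\log\Sigma_n)\ge2\log\mathcal V$. Hence
$$\operatorname{tr}(P_{\mathcal J}\Lambda)\ge N\int_0^x\log\frac r{r(x)}-o(N),\qquad \Lambda:=\frac1{2n}\log\Sigma_n-\log r(x)\,I. \tag{17}$$

Let $E_x$ be the projection onto the positive spectral subspace of $\Lambda$. In an eigenbasis of $\Lambda$, with eigenvalues $\Lambda_i$, put $t_i=|(P_{\mathcal J}-E_x)_{ii}|\le1$. Then
$$\|P_{\mathcal J}-E_x\|_F^2=\sum_it_i,\qquad \operatorname{tr}\Lambda_+-\operatorname{tr}(P_{\mathcal J}\Lambda)=\sum_i|\Lambda_i|\,t_i .$$
For every $\eta>0$ it follows that
$$\|P_{\mathcal J}-E_x\|_F^2\le\eta^{-1}\big(\operatorname{tr}\Lambda_+-\operatorname{tr}(P_{\mathcal J}\Lambda)\big)+\#\{i:|\Lambda_i|<\eta\}. \tag{18}$$

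Let $N\to\infty$ and then $n\to\infty$. By (F5), the spectral distribution of $\Lambda$ tends to the image of Lebesgue measure on $[0,1]$ under $\log(r/r(x))$. By (F4), $\Lambda$ is bounded above uniformly in $n$. Thus $N^{-1}\operatorname{tr}\Lambda_+$ tends to the integral in (17). Letting $\eta\to0$ in (18), we find constants $\epsilon_n\to0$ such that, for each $n$, with high probability,
$$N^{-1/2}\|P_{\lfloor xN\rfloor}-E_x\|_F\le\epsilon_n .$$
The same holds at $x'$.

For fixed $n$, the projections $E_x$ and $E_{x'}$ are spectral projections of $\Sigma_n$. This matrix has bounded norm and an atomless limiting spectrum. The projections can therefore be approximated in normalized Frobenius norm by uniformly bounded polynomials in $\Sigma_n$. By (F5),
$$N^{-1/2}\|(E_{x'}-E_x)W(E_{x'}-E_x)\|_F$$
converges to a constant independent of the entry law. This quantity is within $O(\epsilon_n)$ of $(N^{-1}\sum_{l,k\in\mathcal I}H_{lk}^2)^{1/2}$.

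For Gaussian entries, the Hessenberg model and the law of large numbers give
$$\frac1N\sum_{l,k\in\mathcal I}H_{lk}^2\longrightarrow\int_x^{x'}r^2+\frac{\rho^2\Delta^2}2=\Delta\,r(x)^2 .$$
Letting $n\to\infty$ shows that this limit holds for every entry law. By (16), we may replace the projections $P_k$ by $\tilde P_k$. $\square$

**Theorem 5.4.** *The signs of the motifs can be chosen so that, in probability,*
$$\frac1N\sum_{k=0}^{N-2}\left[\|m_{k+1}-Sm_k\|^2+\Big(\frac{\omega_{k+1}}{\omega_k}-\rho\sqrt{1-k/N}\Big)^2\right]\longrightarrow0 .$$
*Consequently, the power spectrum $|\hat m_k(e^{i\theta})|^2\,d\theta/2\pi$ of a uniformly chosen motif converges weakly, in probability, to the uniform measure.*

**Proof.** Put $p_{lk}=\langle m_l,Sm_k\rangle^2$. The identity $W\Phi=\Phi S$ gives
$$\langle s_l,Ws_k\rangle^2=p_{lk}\,\omega_l^2/\omega_k^2 . \tag{19}$$
It also shows that the span of the motifs is invariant under $S^\top$. Hence
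$$\sum_lp_{lk}\le1,\qquad \sum_kp_{lk}=1-m_l(0)^2,\qquad \sum_lm_l(0)^2\le1 . \tag{20}$$
Apply Theorem 5.2 with $\epsilon=1/4$ and put $L=3N^{1/4}$. The total of the $p_{lk}$ with $|l-k|>L$ is then smaller than every negative power of $N$.

Fix $\eta>0$ and a window $[x,x']\subset[\eta,1-\eta]$. Constants below may depend on $\rho$ and $\eta$, but not on $\Delta$. Let $\sum'$ denote summation over $l,k\in\mathcal I$, and put $y_{lk}=\omega_l^2/(r(x)^2\omega_k^2)$. From (19), (20) and Lemma 5.3,
$$\sum{}'p_{lk}=N\Delta+o(N),\qquad \sum{}'p_{lk}y_{lk}=N\Delta+o(N). \tag{21}$$

Next consider the net flow across the cut between $n$ and $n+1$, as in [15]:
$$F_n=\sum_{k,l\in\mathcal I,\ k\le n<l}(p_{lk}-p_{kl}).$$
We always have $F_n\le L+1$. If $n$ is farther than $L$ from both ends of $\mathcal I$, the restriction to $\mathcal I$ can be dropped with negligible error. The unrestricted flow is the total of the first $n+1$ columns of $(p_{lk})$ minus the total of its first $n+1$ rows. By (20), it is at most one.

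For any sequence $\gamma_k$,
$$\sum{}'p_{lk}(\gamma_l-\gamma_k)=\sum_nF_n(\gamma_{n+1}-\gamma_n).$$
We use the nondecreasing sequences $\gamma_k=k$ and $\gamma_k=-\log\omega_k$. By (16), in both cases the cuts near the ends contribute at most $O(L^2)=o(N)$. Therefore
$$\sum{}'p_{lk}(l-k)\le N\Delta+o(N), \tag{22}$$
$$\sum{}'p_{lk}\log y_{lk}\ge2N\int_x^{x'}\log\frac r{r(x)}-o(N)\ge-CN\Delta^2-o(N).$$
Let $\Psi(y)=y-1-\log y$, which satisfies $\Psi(y)\ge(\sqrt y-1)^2$. Combining the last inequality with (21) gives
$$\sum{}'p_{lk}\Psi(y_{lk})\le CN\Delta^2+o(N). \tag{23}$$

This bound controls the terms with $l\le k$. The matrix $\Phi-W^n\Phi(S^\top)^n$ has rank at most $n$, so $\omega_{k+n}\le\|W^n\|\,\omega_k$. By (F4), there is a fixed $n_0$ such that $\|W^{n_0}\|\le1/2$ with high probability. For $l\le k$ we then have
$$y_{lk}\ge\rho^{-2}\,4^{\lfloor(k-l)/n_0\rfloor},\qquad\text{and hence}\qquad \Psi(y_{lk})\ge c\,(k+1-l).$$
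Using (21), (22) and (23),
$$\sum{}'p_{lk}|l-k-1|=\sum{}'p_{lk}(l-k-1)+2\sum{}'p_{lk}(k+1-l)_+\le CN\Delta^2+o(N).$$
Together with (21), this gives
$$\sum_{k\in\mathcal I}(1-p_{k+1,k})\le CN\Delta^2+o(N).$$

Choose the signs successively so that $\langle m_{k+1},Sm_k\rangle\ge0$. Then
$$\|m_{k+1}-Sm_k\|^2\le2(1-p_{k+1,k}),\qquad
\Big(\frac{\omega_{k+1}}{\omega_k}-r(x)\Big)^2\le p_{k+1,k}\Psi(y_{k+1,k})+1-p_{k+1,k}.$$
Also $(r(x)-r(k/N))^2\le\Delta+o(1)$ on $\mathcal I$. The window therefore contributes at most $C\Delta^2+o(1)$ to the average in the theorem.

Partition $[\eta,1-\eta]$ into windows of length $\Delta$. The indices outside them contribute at most $10\eta+o(1)$. Letting $N\to\infty$, then $\Delta\to0$, and finally $\eta\to0$ proves the first claim.

For fixed $j\ge1$, the $j$-th Fourier coefficient of the power spectrum is
$$\langle m_k,S^jm_k\rangle=\langle m_k,S^jm_k-m_{k+j}\rangle .$$
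By the first claim, its absolute value tends to zero on average over $k$. This proves the second claim. $\square$

## 6 Worked examples

The following calculations evaluate the Gaussian limit formulas.

**Weak coupling.** Let $N\to\infty$ with $k/N\to x$, and then let $\rho\to0$. The first term of (8) dominates, and
$$m_k=e_k+\rho B_1(x)\,(e_{k+1}-e_{k-1})+O_P(\rho^2).$$
A deep motif thus reads one past input plus a multiple of the central difference at that lag. This multiple performs a Brownian motion as the depth increases.

**The last motif.** For $k=N-1$ we have $h_{k+1}=0$ and $g_k=-\log q_0$. Formula (2) becomes
$$\hat m_{N-1}(z)=z^{-1}\prod_{\lambda\in\operatorname{spec}W}\frac{z-\lambda}{1-\lambda z}+O_P(\varepsilon_N)\quad\text{in }L^2 .$$
The motifs therefore interpolate between the unit impulse and, up to one lag, the Blaschke product of the reservoir eigenvalues. At this endpoint the variables $A_j(1)$ reproduce the known limit law of the characteristic polynomial [6].

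**Temporal width.** The squared Fourier coefficients of $e^{i\phi_x}$ form a probability distribution on lags relative to $k$. Its mean is zero and its variance is
$$\frac1{2\pi}\int_0^{2\pi}\phi_x'(\theta)^2\,d\theta=2\sum_{j\ge1}\frac{j^2A_j(x)^2}{(1-r(x)^{2j})^2}.$$
At $x=1$ the expectation of this variance is
$$\frac{2\rho^2}{(1-\rho^2)^2}+\frac{2\rho^4}{1-\rho^4}.$$
The root mean square width is about one lag for $\rho=1/2$, which is essentially the setting of [20]. It is about $7$ lags for $\rho=0.9$ and $71$ lags for $\rho=0.99$.

## 7 Discussion and conclusion

The Markovian description in [20] is the limit $k/N\to0$ of a description that covers all the motifs.

1. In a Gaussian reservoir every motif is asymptotically all-pass. At proportional depth its phase remains random as $N\to\infty$, although each fixed entry of the metric tensor has a deterministic limit.
2. The two parts of the Markovian description fail at different depths: the weights at order $\sqrt N$, and the shapes at order $N$.
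3. For general i.i.d. entries, the $k$-th motif still sits near lag $k$. Almost all motifs are asymptotically delayed copies of their predecessors and have weakly flat power spectra.

Deep motifs have exponentially small weights, so the conclusion of [20] that the kernel itself has shallow memory is unaffected. Their shapes matter when the weights are discarded or relearned, as in [21], and resolving them requires high numerical precision.

We have proved the phase law (8), and flatness of the amplitude in $L^2$, only for Gaussian coupling. We expect both to hold under the assumptions of Section 5. A proof would need bounds on individual entries of $H$ much sharper than the averaged information in Lemma 5.3.
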